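# A Short Proof of Forward Completeness for a Class of Lane-Free Cruise Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis, Theodosis and Papageorgiou designed decentralized cruise controllers for vehicles that obey the bicycle kinematic model and travel in corridors whose boundary slopes stay uniformly below the admissible slope of a vehicle's path. Their main theorem states that every admissible initial state gives a unique solution, which respects the collision, boundary, speed and orientation constraints for all time. We give a short proof under a subset of their assumptions. A global change of coordinates removes the speed and orientation constraints and makes the kinetic energy quadratic, so no estimate of the control inputs is needed. The same coordinates give a short proof of their convergence theorem for straight corridors and a common speed set-point.

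## 1. Introduction

When the constraints of a control problem define an open set, safety of the closed loop amounts to forward completeness on that set. Proving completeness by an energy estimate is classical in mechanics (see [3], [10]), and Lyapunov characterizations are available for systems on $\mathbb R^m$ (see [1]).

Energy functions were used to design cruise controllers for straight lane-free roads in [4]. In [5], Karafyllis, Theodosis and Papageorgiou treated curved corridors and individual speed set-points. They gave a criterion for forward completeness [5, Theorem 1], applied it to obtain global well-posedness of the closed loop [5, Theorem 2], and proved convergence for straight corridors and a common set-point [5, Theorem 3]. Most of the work lies in [5, Lemma 2]. That lemma solves quadratic inequalities for the orientations and speeds, counts neighbours by a packing argument, and bounds each term of the feedback on the unbounded sublevel sets of the energy. The controllers are reviewed in [6], and a one-dimensional variant is analysed in [7] with estimates of the same kind. We know of no other proof of the two vehicle theorems of [5].

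This paper proves all three theorems, with the same numbering, without using any result of [5]. Two observations replace the estimates.

- Only the coordinates that the energy fails to confine need a velocity bound (Theorem 1). For vehicles these are the longitudinal positions, and the speed limit supplies the bound.
- The signed square roots of the kinetic terms of the energy are global coordinates, each ranging over the whole real line (Lemma 1). The denominators of the feedback laws are, up to positive factors, the derivatives of this change of variables. One calculation therefore gives both its invertibility and the transformed equations.

The second observation also settles uniqueness. The data in [5] are only $C^2$ and the feedback contains their second derivatives, so the closed-loop vector field need not be locally Lipschitz, as [5, Theorem 1] requires. In the new coordinates the second derivatives cancel and the vector field is $C^1$.

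The controllers, the energy, its dissipation identity and the use of Barbălat's lemma are due to [5] (see also [4]). Our longitudinal variable $z_i$ appears in [5, (5.39), (5.42)] as an auxiliary quantity for straight corridors, though not as a coordinate. The general idea of mapping a constrained variable onto the real line is familiar from prescribed performance control [2].

Section 2 contains the completeness criterion. Section 3 describes the vehicles and states the results about them, which are proved in Section 4. Section 5 concludes.

**Notation.** We write $\mathbb R_+=[0,+\infty)$ and $|\cdot|$ for the Euclidean norm. A prime denotes the derivative of a function of one variable, and a dot the derivative along the system under discussion. Besides the implicit function theorem, we use two textbook facts.

* *Continuation* [9, Chapter 2]. A locally Lipschitz vector field on an open set has a unique maximal solution from each initial point. If this solution stays in a compact subset for $t\ge0$, then it exists for all $t\ge0$.
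* *Barbălat's lemma* [8, Lemma 8.2]. If $\gamma\in C^1(\mathbb R_+)$ has a finite limit at $+\infty$ and $\dot\gamma$ is uniformly continuous, then $\dot\gamma(t)\to0$.

## 2. A Lyapunov-like Condition with a Partial Velocity Bound

**Theorem 1:** *Let $G$ be a locally Lipschitz vector field on an open set $E\subseteq\mathbb R^m$, let $\pi:\mathbb R^m\to\mathbb R^k$ be linear, and let $H\in C^1(E;\mathbb R_+)$ satisfy*

$$\nabla H(w)G(w)\le cH(w)+\sigma\quad\text{for all }w\in E, \tag{2.1}$$

*with constants $c,\sigma\ge0$. Put $S_r=\{w\in E:H(w)\le r\}$. Suppose that, for every sufficiently large $r$, the map $\pi G$ is bounded on $S_r$ and the set $\{w\in S_r:|\pi w|\le\rho\}$ is compact for all sufficiently large $\rho$. Then $\dot w=G(w)$ has, from each initial point in $E$, a unique solution in $E$ defined for all $t\ge0$.*

**Discussion of Theorem 1:** When $\pi$ is the identity, this is [5, Theorem 1]. The argument below is a condensed form of the one given there. The freedom to choose $\pi$ is what spares us from bounding the control inputs.

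**Proof of Theorem 1:** Suppose that a maximal solution is defined on $[0,T)$ with $T<+\infty$. By (2.1), $e^{-(c+\sigma)t}(1+H(w(t)))$ is non-increasing, so the solution stays in $S_r$ for some large $r$. Then $\pi w(t)$ has a bounded derivative and is therefore bounded on $[0,T)$. Thus the solution stays in a compact subset of $E$, which contradicts $T<+\infty$. □

## 3. Vehicles in Corridors of Variable Width

We recall the setting of [5], omitting the assumptions that we do not need. Vehicle $i=1,\dots,n$ has position $(x_i,y_i)$, orientation $\theta_i$ and speed $v_i$. With the rotation rate $u_i$ and the acceleration $F_i$ as inputs, the bicycle model reads

$$\dot x_i=v_i\cos\theta_i,\qquad \dot y_i=v_i\sin\theta_i,\qquad \dot\theta_i=u_i,\qquad \dot v_i=F_i. \tag{3.1}$$

The speed limit $v_{\max}$, the set-points $v_i^*$ and the angle $\varphi\in(0,\pi/2)$ satisfy

$$0<v_i^*<v_{\max}\cos\varphi,\qquad \cos\varphi>1/3. \tag{3.2}$$

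The corridor of vehicle $i$ lies between the graphs of $\alpha_i,\beta_i\in C^2(\mathbb R)$ and has width $W_i=\beta_i-\alpha_i$. For some constants $r_{\min}$ and $\Gamma$,

$$W_i\ge r_{\min}>0,\qquad \max(|\alpha_i'|,|\beta_i'|)\le\Gamma<\tan\varphi\quad\text{on }\mathbb R. \tag{3.3}$$

For $i\ne j$, let $p_{i,j}=p_{j,i}>0$ and $L_{i,j}=L_{j,i}>0$ be constants, and put $d_{i,j}=\sqrt{(x_i-x_j)^2+p_{i,j}(y_i-y_j)^2}$. The admissible positions and the admissible states $w=(x,y,\theta,v)$ form the open sets

$$\begin{aligned}
Q&=\{(x,y)\in\mathbb R^{2n}:\ \alpha_i(x_i)<y_i<\beta_i(x_i)\text{ for all }i,\ \ d_{i,j}>L_{i,j}\text{ for all }i\ne j\},\\
\Omega&=Q\times(-\varphi,\varphi)^n\times(0,v_{\max})^n.
\end{aligned}$$

The controller is built from gains $\mu_1,\mu_2,R>0$ and the following functions.

- The potentials $V_{i,j}=V_{j,i}\in C^2((L_{i,j},+\infty);\mathbb R_+)$ tend to $+\infty$ at $L_{i,j}$ and vanish on $[\lambda,+\infty)$, where $\lambda>L_{i,j}$ for all $i\neq j$.
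- The potentials $U_i\in C^2((-1,1);\mathbb R_+)$ tend to $+\infty$ at $\pm1$.
- The function $b\in C^1(\mathbb R;(0,1])$ satisfies $b(s)=1$ for $s\le\varepsilon$ and $sb(s)\le M$ for $s\ge\varepsilon$, where $\varepsilon,M>0$.

From now on, $\alpha_i,\beta_i,W_i$ and their derivatives are evaluated at $x_i$. Define on $Q$

$$\begin{aligned}
\tau_i&=\frac{y_i-\alpha_i}{W_i}, & g_i&=(1-\tau_i)\alpha_i'+\tau_i\beta_i',\\
\Phi_i&=\sum_{j\ne i}V_{i,j}'(d_{i,j})\frac{x_i-x_j}{d_{i,j}}, & \Xi_i&=\sum_{j\ne i}p_{i,j}V_{i,j}'(d_{i,j})\frac{y_i-y_j}{d_{i,j}},\\
\Psi_i&=\Phi_i+g_i\Xi_i, & \Lambda_i&=\frac{2}{W_i}U_i'(2\tau_i-1)+\Xi_i,
\end{aligned}$$

and $f_i=v_i^*b(\Psi_i)$. All these functions are $C^1$. Since $0<\tau_i<1$ and $0<b\le1$, we have

$$|g_i|\le\Gamma<\tan\varphi,\qquad 0<f_i<v_{\max}\cos\varphi. \tag{3.4}$$

With the abbreviations

$$e_i=\sin\theta_i-g_i\cos\theta_i,\qquad D_i=\sqrt{\cos\theta_i-\cos\varphi},\qquad K_i=\sqrt{v_i(v_{\max}-v_i)},$$

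the cruise controller [5, (3.26), (3.27)] is

$$F_i=\frac1{q_i}\left(-\mu_1(v_i\cos\theta_i-f_i)+\frac{\dot f_i+v_iu_i\sin\theta_i}{K_i^2}-\Psi_i\right), \tag{3.5}$$

$$u_i=\frac{2D_i^4}{Rh_i}\left(-\mu_2v_i^2e_i+\frac{Rv_ia_i\cos\theta_i}{D_i^2}-v_i\Lambda_i\right), \tag{3.6}$$

where

$$\begin{aligned}
q_i&=\frac{v_i(v_{\max}\cos\theta_i-f_i)+f_i(v_{\max}-v_i)}{2K_i^4},\\
h_i&=1+(\cos\theta_i-2\cos\varphi)(\cos\theta_i+g_i\sin\theta_i),\\
a_i&=(\alpha_i''+\tau_iW_i'')\cos\theta_i+\frac{W_i'}{W_i}e_i+\Delta_i,
\end{aligned} \tag{3.7}$$

and $\Delta_i$ is any bounded $C^1$ function on $\Omega$.

**Discussion of the cruise controller (3.5), (3.6):** (i) Since $f_i$ depends only on positions, $\dot f_i$ is a continuous function of the state and contains no input. It is called $Z_i$ in [5].

(ii) The term $\Delta_i$ covers two readings of [5]. Formula (3.31) there, as printed, corresponds to

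$$\Delta_i=g_iW_i'\,(W_i^{-1}-W_i^{-2})\cos\theta_i,$$

which is $C^1$ and is bounded by (3.3). The energy computation [5, (5.30)] corresponds to $\Delta_i=0$. The difference appears to be a misplaced parenthesis, and it vanishes for straight corridors.

**Theorem 2:** *Under the assumptions above, for each $w_0\in\Omega$ the closed-loop system (3.1), (3.5), (3.6) has a unique solution with $w(0)=w_0$. This solution exists and belongs to $\Omega$ for all $t\ge0$.*

**Discussion of Theorem 2:** This contains [5, Theorem 2] under either reading of the controller. We do not use conditions (3.6), (3.9), (3.17), (3.20) of [5], the upper bound on the widths, or the monotonicity of $b$.

The proof replaces $\theta_i$ and $v_i$ by

$$\xi_i=\frac{\sin\theta_i-g_i\cos\theta_i}{D_i},\qquad z_i=\frac{v_i\cos\theta_i-f_i}{K_i}. \tag{3.8}$$

**Lemma 1:** *The functions $h_i$ and $q_i$ are positive on $\Omega$. The map $(x,y,\theta,v)\mapsto(x,y,\xi,z)$ is a $C^1$ diffeomorphism of $\Omega$ onto $Q\times\mathbb R^{2n}$. It transforms (3.1), (3.5), (3.6) into the following system, whose right-hand side is $C^1$:*

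$$\begin{aligned}
\dot x_i&=f_i+K_iz_i,\\
\dot y_i&=g_i(f_i+K_iz_i)+v_iD_i\xi_i,\\
\dot z_i&=-K_i(\mu_1K_iz_i+\Psi_i),\\
R\dot\xi_i&=-v_iD_i(\mu_2v_iD_i\xi_i+\Lambda_i)+\frac{Rv_i\Delta_i\cos\theta_i}{D_i}.
\end{aligned} \tag{3.9}$$

System (3.9) also gives the asymptotic behaviour in straight corridors.

**Theorem 3:** *Assume in addition that $\alpha_i\equiv\zeta_i$ and $\beta_i\equiv\eta_i$ are constant, $\Delta_i\equiv0$, and $v_i^*=v^*$ for all $i$. Then, along each solution of (3.1), (3.5), (3.6) in $\Omega$ and for each $i$,*

$$v_i\to v^*,\quad\theta_i\to0,\quad\Phi_i\to0,\quad\Lambda_i\to0,\quad F_i\to0,\quad u_i\to0\qquad\text{as }t\to+\infty.$$

**Discussion of Theorem 3:** These are the limits (3.38)–(3.40) of [5]. The argument of $U_i'$ in $\Lambda_i$ is $(2y_i-\eta_i-\zeta_i)/(\eta_i-\zeta_i)$, as in the proof in [5]. The factor 2 multiplying $y_i$ is missing from the printed (3.39).

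## 4. Proofs

**Proof of Lemma 1:** We drop the index $i$ and first regard $g$ and $f$ as parameters with $|g|<\tan\varphi$ and $0<f<v_{\max}\cos\varphi$. Both terms in the numerator of $q$ are positive. Put $A=\cos\theta+g\sin\theta$. Then $|A|\le\sqrt{1+g^2}<1/\cos\varphi$, while $\cos\varphi<\cos\theta\le1<3\cos\varphi$ gives $|\cos\theta-2\cos\varphi|<\cos\varphi$. Hence $h>0$.

Differentiating (3.8) and using $e\sin\theta=1-A\cos\theta$, we obtain

$$\begin{aligned}
\frac{\partial\xi}{\partial\theta}&=\frac{2D^2A+e\sin\theta}{2D^3}=\frac{h}{2D^3}>0,\\
\frac{\partial z}{\partial v}&=\frac{2K^2\cos\theta-(v\cos\theta-f)(v_{\max}-2v)}{2K^3}=qK>0.
\end{aligned} \tag{4.1}$$

As $\theta\to\pm\varphi$, we have $D\to0$ and $e\to(\pm\tan\varphi-g)\cos\varphi$, so $\xi\to\pm\infty$. As $v\to0$ or $v\to v_{\max}$, we have $K\to0$, and the numerator of $z$ tends to $-f<0$ or to $v_{\max}\cos\theta-f>0$, respectively. Thus $\theta\mapsto\xi$ and, for fixed $\theta$, $v\mapsto z$ are increasing bijections onto $\mathbb R$. By the implicit function theorem, their inverses

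$$\theta=\Theta(\xi,g),\qquad v=\mathcal V(z,\theta,f) \tag{4.2}$$

are jointly smooth. Since $g_i,f_i\in C^1(Q)$ satisfy (3.4), the change of variables is a $C^1$ diffeomorphism onto $Q\times\mathbb R^{2n}$.

The first two equations of (3.9) restate (3.8). They give $\dot\tau=(\dot y-g\dot x)/W=ve/W$. Since $g=\alpha'+\tau W'$, it follows that

$$\dot g=(\alpha''+\tau W'')\dot x+W'\dot\tau=v(a-\Delta).$$

By (4.1) and the chain rule,

$$\dot z=qKF-\frac{\dot f+vu\sin\theta}{K},\qquad \dot\xi=\frac{h}{2D^3}\,u-\frac{v(a-\Delta)\cos\theta}{D}.$$

Substituting (3.5) in the first identity and (3.6) in the second yields the last two equations of (3.9). Every function on the right of (3.9) is $C^1$ on $\Omega$, and hence $C^1$ in the new coordinates. □

**Proof of Theorem 2:** A $C^1$ diffeomorphism and its inverse carry solutions to solutions. It therefore suffices to apply Theorem 1 to (3.9) on $E=Q\times\mathbb R^{2n}$. Take $\pi(x,y,\xi,z)=x$ and the energy of [5], which now reads

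$$H=\frac12|z|^2+\frac R2|\xi|^2+P(x,y),\qquad P=\sum_iU_i(2\tau_i-1)+\sum_{i<j}V_{i,j}(d_{i,j}).$$

The velocity bound holds because $|\dot x_i|=v_i\cos\theta_i<v_{\max}$. The set $\{H\le r,\ |x|\le\rho\}$ is bounded, since $y_i$ lies between $\alpha_i(x_i)$ and $\beta_i(x_i)$. It is closed in $\mathbb R^{4n}$, since $P\to+\infty$ at every boundary point of $Q$. Hence it is compact.

It remains to check (2.1). Using $\dot\tau_i=v_iD_i\xi_i/W_i$ and (3.9), we get

$$\dot P=\sum_i\big(2U_i'(2\tau_i-1)\dot\tau_i+\Phi_i\dot x_i+\Xi_i\dot y_i\big)=\sum_i\big(\Psi_i(f_i+K_iz_i)+\Lambda_iv_iD_i\xi_i\big).$$

On adding $\sum_i(z_i\dot z_i+R\xi_i\dot\xi_i)$, the cross terms cancel:

$$\dot H=-\sum_i\big(\mu_1K_i^2z_i^2+\mu_2v_i^2D_i^2\xi_i^2\big)+\sum_if_i\Psi_i+R\sum_iv_i\Delta_i\cos\theta_i\,\frac{\xi_i}{D_i}. \tag{4.3}$$

We have $f_i\Psi_i=v_i^*\Psi_ib(\Psi_i)\le v_{\max}\max(\varepsilon,M)$. This proves (2.1) when all $\Delta_i$ vanish.

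For general $\Delta_i$, note that $D_i+|e_i|$ is a continuous function of $(\theta_i,g_i)\in[-\varphi,\varphi]\times[-\Gamma,\Gamma]$. It has no zero because $\Gamma<\tan\varphi$, so it is at least some constant $\delta>0$. Dividing by $D_i$ gives $\delta/D_i\le1+|\xi_i|$, and therefore

$$\delta\,\frac{|\xi_i|}{D_i}\le|\xi_i|+\xi_i^2\le1+2\xi_i^2\le1+\frac{4H}{R}.$$

Since $v_i\Delta_i\cos\theta_i$ is bounded, (2.1) again follows from (4.3). □

**Proof of Theorem 3:** Now $g_i=0$ and $\Psi_i=\Phi_i$. We have $sb(s)\le s$ for every real $s$, and $\sum_i\Phi_i=0$ because the terms cancel in pairs. Hence $\sum_if_i\Psi_i\le v^*\sum_i\Phi_i=0$, and (4.3) gives

$$\dot H\le-\sum_i\big(\mu_1K_i^2z_i^2+\mu_2v_i^2D_i^2\xi_i^2\big). \tag{4.4}$$

Fix a solution, and let $H_0$ be its initial energy. The longitudinal positions enter the equations only through the differences $x_i-x_j$. To obtain compactness, we truncate these differences:

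$$s_{i,j}=\max\big(-\lambda,\min(\lambda,x_i-x_j)\big)=-s_{j,i},\qquad \omega=\big((s_{i,j})_{i<j},y,\xi,z\big).$$

Regard the components of $\omega$ as independent variables on the open set

$$O=\{\omega:\ \zeta_i<y_i<\eta_i\text{ for all }i,\ \ s_{i,j}^2+p_{i,j}(y_i-y_j)^2>L_{i,j}^2\text{ for all }i<j\}.$$

Writing $s_{i,j}$ for $x_i-x_j$ in their formulas makes $H,\Phi_i,\Lambda_i,f_i$ continuous functions on $O$. The same then holds for $\theta_i$ and $v_i$ by (4.2), and so for the expressions giving $\dot f_i$, $u_i$, $F_i$ and the right-hand sides of (3.9) and (4.3). The substitution changes none of their values along the solution. Indeed, a truncated pair has distance at least $\lambda$ both before and after truncation, and $V_{i,j},V_{i,j}',V_{i,j}''$ vanish on $[\lambda,+\infty)$.

By (4.4), $\omega(t)$ stays in $\{\omega\in O:H\le H_0,\ |s_{i,j}|\le\lambda\text{ for all }i<j\}$. This set is compact, because it is bounded and $H\to+\infty$ at the boundary of $O$. So $\dot x,\dot y,\dot\xi,\dot z$ are bounded, and $\omega(t)$ is Lipschitz in $t$. Consequently, every continuous function on $O$ is bounded and uniformly continuous in $t$ along the solution. By the same compactness, the positive functions $v_i,K_i,D_i$ are bounded away from zero.

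Barbălat's lemma therefore applies to each of $H,z_i,\xi_i,\theta_i,v_i$ as soon as it is known to converge. We use it three times.

1. $H$ is non-negative and non-increasing, so $\dot H\to0$. By (4.4), $z_i\to0$ and $\xi_i\to0$.
2. Hence $\dot z_i\to0$ and $\dot\xi_i\to0$. By (3.9), $\Phi_i\to0$ and $\Lambda_i\to0$.
3. Now $\sin\theta_i=D_i\xi_i\to0$ and $v_i\cos\theta_i=v^*b(\Phi_i)+K_iz_i\to v^*$. Thus $\theta_i\to0$ and $v_i\to v^*$, and so $u_i=\dot\theta_i\to0$ and $F_i=\dot v_i\to0$. □

## 5. Conclusions

In the coordinates (3.8), the controllers of [5] produce a $C^1$ system with quadratic kinetic energy and with constraints on the positions only. Uniqueness is then immediate, and global existence follows from one energy identity and the speed limit. For straight corridors and a common set-point, truncating the longitudinal gaps supplies all the uniform continuity that Barbălat's lemma requires.

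The argument does not produce the explicit sublevel bounds of [5, Lemma 2], which none of the three theorems needs. As in [5], no positive lower bound on the speeds, uniform in time, is claimed for general corridors.

## References

Equation and theorem numbers from [5] refer to its arXiv text.

[1] D. Angeli and E. D. Sontag, "Forward Completeness, Unboundedness Observability, and their Lyapunov Characterizations", *Systems & Control Letters*, 38, 1999, 209–217.

[2] C. P. Bechlioulis and G. A. Rovithakis, "Robust Adaptive Control of Feedback Linearizable MIMO Nonlinear Systems with Prescribed Performance", *IEEE Transactions on Automatic Control*, 53, 2008, 2090–2099.

[3] W. B. Gordon, "On the Completeness of Hamiltonian Vector Fields", *Proceedings of the American Mathematical Society*, 26, 1970, 329–331.

[4] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Two-Dimensional Cruise Control of Autonomous Vehicles on Lane-Free Roads", arXiv:2103.12205, 2021.

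[5] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Forward Completeness and Applications to Control of Automated Vehicles", arXiv:2307.11515, 2023.

[6] I. Karafyllis, D. Theodosis, M. Papageorgiou and M. Krstic, "From Road Congestion to Vehicle-Control Enabled Artificial Traffic Fluids", arXiv:2405.05558, 2024.

[7] I. Karafyllis, D. Theodosis and M. Papageorgiou, "Nonlinear Cruise Controllers with Bidirectional Sensing for a String of Vehicles", arXiv:2501.08227, 2025.

[8] H. K. Khalil, *Nonlinear Systems*, 3rd edition, Prentice Hall, 2002.

[9] G. Teschl, *Ordinary Differential Equations and Dynamical Systems*, American Mathematical Society, 2012.

[10] A. Weinstein and J. Marsden, "A Comparison Theorem for Hamiltonian Vector Fields", *Proceedings of the American Mathematical Society*, 26, 1970, 629–631.
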